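# A Short Analysis of the Grid Algorithm for a General Class of Multi-Parametric Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear multi-parametric optimization problem, the objective depends affinely on $K$ parameters, and one seeks a small set of solutions that contains a near-optimal solution for every parameter vector. Helfrich, Herzel, Ruzika, and Thielen showed that calling an $\alpha$-approximation algorithm for the non-parametric problem on a geometric grid of polynomial size yields such a set with guarantee $(1+\varepsilon)\cdot\alpha$. Their proof reduces the parameter set to a compact set by an inductive lifting procedure.

We prove this theorem by a single rounding step. The unit of rounding is chosen in proportion to the best objective value that the algorithm has found, and components that are too large are cut off. The proof applies to the original algorithm under the original assumptions and gives the same guarantee and running time. It covers both minimization and maximization, and it shows that a smaller grid suffices.

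## 1 Introduction

When the cost coefficients of an optimization problem depend on quantities that are not known in advance, it is natural to prepare solutions for all values of these quantities at once. An instance $\Pi$ of a *linear $K$-parametric optimization problem*, $K\ge1$, consists of a nonempty (possibly infinite) set $X$ of feasible solutions, functions $a,b_1,\dots,b_K\colon X\to\mathbb R$, and a parameter set $\Lambda\subseteq\mathbb R^K$. For $\lambda\in\Lambda$, the *non-parametric version* $\Pi(\lambda)$ is the problem of minimizing (or maximizing)
$$f(x,\lambda):=a(x)+\sum_{k=1}^K\lambda_k\cdot b_k(x)$$
over $x\in X$. Super-polynomially many solutions may be needed to solve all these problems exactly, already for $K=1$ [2]. One therefore settles for approximation.

**Definition 1.1** Let $\beta\ge1$. A solution $x\in X$ is a *$\beta$-approximation* for $\lambda\in\Lambda$ if, for all $x'\in X$,
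$$f(x,\lambda)\le\beta\cdot f(x',\lambda)\ \text{ (minimization)},\qquad f(x',\lambda)\le\beta\cdot f(x,\lambda)\ \text{ (maximization)}.$$
A finite set $S\subseteq X$ that contains a $\beta$-approximation for every $\lambda\in\Lambda$ is a *$\beta$-approximation set*.

A *PTAS* computes a $(1+\varepsilon)$-approximation set in polynomial time for each fixed $\varepsilon>0$. It is an *FPTAS* if the time is also polynomial in $\frac1\varepsilon$. We work under the assumptions of Helfrich et al. [5].

**Assumption 1.2**

(a) A vector $\lambda^{\min}$ with $\Lambda=\{\lambda\in\mathbb R^K:\lambda_k\ge\lambda_k^{\min}\text{ for all }k\}$ is given.

(b) Solutions have polynomial encoding length, and $a,b_1,\dots,b_K$ can be evaluated in polynomial time.

(c) Rationals $0<\mathrm{LB}\le\mathrm{UB}$ can be computed in polynomial time $T_{\mathrm{LB}/\mathrm{UB}}$ such that all values $f(x,\lambda^{\min})$ and $b_k(x)$ lie in $\{0\}\cup[\mathrm{LB},\mathrm{UB}]$.

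(d) For some $\alpha\ge1$, which may depend on the instance, an algorithm $\mathtt{ALG}_\alpha$ with running time $T_{\mathtt{ALG}_\alpha}$ returns an $\alpha$-approximation for any given $\lambda\in\Lambda$.

By (a) and (c), all objective values are nonnegative. In asymptotic bounds, $K$ is a constant as in [5], arithmetic operations have unit cost, and logarithms are read as being at least $1$.

### 1.1 Related Literature

Grids of parameter vectors go back to Katoh and Ibaraki [8], and geometric grids in the objective space underlie the work of Papadimitriou and Yannakakis [13] on multi-objective approximation. Diakonikolas and Yannakakis [4] compute approximation sets when all functions $a,b_k$ are strictly positive, and Bazgan et al. [1] treat the case $K=1$. A survey is given in [10].

The theorem considered here is the main result of Helfrich et al. [5] (Theorem 2.14 in the arXiv version). Its difficulty is that the differences $\lambda_k-\lambda_k^{\min}$ can be arbitrarily small or large, while the values in Assumption 1.2(c) can vanish. Hence, even a tiny parameter can determine the optimal value. The proof in [5] removes a cone of weight vectors for each nonempty proper subset of the indices. It then moves a given vector out of these cones by up to $K$ liftings, which are controlled by an induction with five invariants and a convexity lemma. Only then is the vector rounded to the grid.

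Later work obtains the guarantee $(1+\varepsilon)\cdot\alpha$ with adaptive algorithms. Helfrich, Ruzika, and Thielen [6] combine a Benson-type method with rounding to the grid of [5]. Nemesch et al. [11, 12] use polyhedral approximations instead of a fixed grid, and [12] also allows polyhedral parameter sets and negative parameter dependencies. There, correctness upon termination follows from a short convexity argument. The complete result, however, also requires a transformation to a bounded parameter set, a bound on the number of solutions generated, and vertex enumeration. Moreover, it concerns a different algorithm from the one in [5].

The ingredients of our proof are classical. Rounding relative to an estimate of the optimal value goes back at least to Ibarra and Kim [7]. Cutting off coefficients at a threshold is familiar from coefficient reduction in integer programming [3] and from the treatment of the gap problem in [13]. Geometric grids of weights that stop short of zero are also analyzed by Kim et al. [9], whose guarantee contains an additive error term of the kind that appears in Property (B) below.

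### 1.2 Our Contribution

We give a short, self-contained proof of the main theorem of [5]. The algorithm and the passage from parameter vectors to weight vectors are taken from that article. Our contribution is the analysis, in which one rounding lemma and a count of the grid points replace the twelve auxiliary statements used there. No induction, convexity, or polyhedral theory is needed.

The idea is to round a parameter vector only *after* the output $S$ is known, relative to the best value $t$ that $S$ attains for this vector. Then a single order of magnitude matters. Components far below $t$ cause a negligible error, and components far above $t$ can be cut off without bringing any solution below the value $t$.

In Section 2, we carry this out for both minimization and maximization. We also find that the range of exponents in the grid of [5] can be shortened by a factor of about $K$.

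## 2 A Direct Analysis of the Grid Algorithm

Fix $0<\varepsilon<1$ and put $q:=1+\frac\varepsilon2$. For an integer
$$N\ \ge\ N^*:=\left\lceil\log_q\frac{4K\alpha\cdot\mathrm{UB}}{\varepsilon\cdot\mathrm{LB}}\right\rceil,\tag{1}$$
consider the grid
$$\Lambda^{\mathrm{Grid}}:=\left\{\lambda^{\min}+(q^{i_1},\dots,q^{i_K})\ :\ i_1,\dots,i_K\in\{-N,\dots,N\}\right\}\subseteq\Lambda.\tag{2}$$
The algorithm collects one $\alpha$-approximation per grid point in a set $S$. The grid of [5] is obtained by taking $N$ to be
$$\mathrm{ub}:=\left\lceil\log_q\frac{(K+1)!}{c^K}\right\rceil,\qquad\text{where } c:=\frac{\varepsilon\cdot\mathrm{LB}}{2q\alpha\cdot\mathrm{UB}}.$$
Proposition 2.2 will confirm that this choice satisfies (1).

For minimization, the argument runs as follows. Given $\lambda\in\Lambda$, let $t$ be the best value that a solution in $S$ attains for $\lambda$. We replace $\lambda$ by a grid point so that, after rescaling the objective, two properties hold:

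(A) Every solution of value at least $t$ still has value at least $t$.

(B) No value grows by more than a factor of $q$ plus an additive term of $\frac{\varepsilon t}{4\alpha}$.

The solution computed at this grid point lies in $S$, so its new value is at least $t$ by (A). Since it is an $\alpha$-approximation, *every* solution has a new value of at least $t/\alpha$. By (B), almost the same lower bound then holds for $\lambda$.

The following lemma provides both properties.

**Lemma 2.1** *Let $\lambda\in\Lambda$ and $z\in X$ with $t:=f(z,\lambda)>0$. Then there exist $\bar\lambda\in\Lambda^{\mathrm{Grid}}$ and $s>0$ such that*
$$\min\{t,f(x,\lambda)\}\ \le\ s\cdot f(x,\bar\lambda)\ \le\ q\cdot f(x,\lambda)+\frac{\varepsilon t}{4\alpha}\qquad\text{for all }x\in X.\tag{3}$$

*Proof.* Set $F_0(x):=f(x,\lambda^{\min})$ and $w_0:=1$, and set $F_k(x):=b_k(x)$ and $w_k:=\lambda_k-\lambda_k^{\min}\ge0$ for $k=1,\dots,K$. Then $f(x,\lambda)=w^\top F(x)$, and each $F_i(x)$ lies in $\{0\}\cup[\mathrm{LB},\mathrm{UB}]$.

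Let $\delta:=\frac{\varepsilon t}{4K\alpha\cdot\mathrm{UB}}$, and call the numbers $\delta,\delta q,\dots,\delta q^N$ *levels*. By (1), the top level satisfies $\delta q^N\ge t/\mathrm{LB}$. For $i=0,\dots,K$, let $v_i$ be the smallest level that is at least $w_i$, or the top level if there is none. Each ratio $v_k/v_0$ is a power of $q$ with exponent in $\{-N,\dots,N\}$. Hence,
$$\bar\lambda:=\lambda^{\min}+\left(\frac{v_1}{v_0},\dots,\frac{v_K}{v_0}\right)\in\Lambda^{\mathrm{Grid}},$$
and $s:=v_0$ gives $s\cdot f(x,\bar\lambda)=v^\top F(x)$ for all $x\in X$.

We first prove the left inequality. If $v_i\ge w_i$ for all $i$ with $F_i(x)>0$, then $v^\top F(x)\ge w^\top F(x)$. Otherwise, some $i$ satisfies $v_i<w_i$ and $F_i(x)\ge\mathrm{LB}$. Then $v_i$ is the top level, so $v^\top F(x)\ge v_iF_i(x)\ge t$.

For the right inequality, note that $v_i\le q\cdot w_i$ if $w_i>\delta$, and $v_i=\delta$ if $w_i\le\delta$. The second case occurs for at most $K$ of the $K+1$ indices, since otherwise $t=w^\top F(z)\le(K+1)\cdot\delta\cdot\mathrm{UB}<t$. Therefore,
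$$v^\top F(x)\le q\cdot w^\top F(x)+K\cdot\delta\cdot\mathrm{UB}=q\cdot f(x,\lambda)+\frac{\varepsilon t}{4\alpha}.\qquad\square$$

Next, we count the grid points.

**Proposition 2.2** *It holds that $N^*\le\mathrm{ub}$. For $N^*\le N\le\mathrm{ub}$,*
$$|\Lambda^{\mathrm{Grid}}|=(2N+1)^K\in\mathcal O\left(\left(\frac1\varepsilon\log\frac1\varepsilon+\frac1\varepsilon\log\frac{\mathrm{UB}}{\mathrm{LB}}+\frac1\varepsilon\log\alpha\right)^K\right).$$

*Proof.* Since $(K+1)!\ge2K$, $c<1$, and $q>1$, we have
$$\frac{(K+1)!}{c^K}\ge\frac{2K}{c}\ge\frac{4K\alpha\cdot\mathrm{UB}}{\varepsilon\cdot\mathrm{LB}},$$
which proves the first claim. Concavity of the logarithm on $[1,2]$ gives $\log_2q\ge\frac\varepsilon2$. Together with $2q\le3$, this yields
$$\mathrm{ub}\le1+\frac2\varepsilon\left(\log_2\big((K+1)!\big)+K\log_2\frac{3\alpha\cdot\mathrm{UB}}{\varepsilon\cdot\mathrm{LB}}\right),$$
which proves the second claim. $\square$

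We can now state the method and prove the theorem. With $N=\mathrm{ub}$, Algorithm 1 is exactly the algorithm of [5].

> **Algorithm 1:** The grid algorithm.
>
> **Input:** An instance $\Pi$, a number $0<\varepsilon<1$, and the algorithm $\mathtt{ALG}_\alpha$.
>
> 1. Compute $\mathrm{LB}$ and $\mathrm{UB}$.
> 2. Choose any integer $N$ with $N^*\le N\le\mathrm{ub}$, and form $\Lambda^{\mathrm{Grid}}$ as in (2).
> 3. Return $S:=\{\mathtt{ALG}_\alpha(\bar\lambda):\bar\lambda\in\Lambda^{\mathrm{Grid}}\}$.

**Theorem 2.3** *For every minimization or maximization problem satisfying Assumption 1.2, the output $S$ of Algorithm 1 is a $((1+\varepsilon)\cdot\alpha)$-approximation set. The running time is in*
$$\mathcal O\left(T_{\mathrm{LB}/\mathrm{UB}}+T_{\mathtt{ALG}_\alpha}\cdot\left(\frac1\varepsilon\log\frac1\varepsilon+\frac1\varepsilon\log\frac{\mathrm{UB}}{\mathrm{LB}}+\frac1\varepsilon\log\alpha\right)^K\right).$$

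*Proof.* The grid can be listed with $\mathcal O(|\Lambda^{\mathrm{Grid}}|)$ arithmetic operations, and $\mathtt{ALG}_\alpha$ is called once per grid point. Thus, Proposition 2.2 gives the running time. For the guarantee, fix $\lambda\in\Lambda$. Since $(1+\varepsilon)(1-\frac\varepsilon4)-q=\frac{\varepsilon(1-\varepsilon)}4>0$, we have
$$\frac{q}{1-\varepsilon/4}\le1+\varepsilon.\tag{4}$$

*Minimization.* Let $z$ minimize $f(\cdot,\lambda)$ over $S$, and let $t:=f(z,\lambda)$. If $t=0$, then $z$ is optimal for $\lambda$. Otherwise, take $\bar\lambda$ and $s$ from Lemma 2.1, and let $\bar x\in S$ be the solution computed for $\bar\lambda$. The choice of $z$ gives $f(\bar x,\lambda)\ge t$. Hence, by (3), every $x\in X$ satisfies
$$t\ \le\ s\cdot f(\bar x,\bar\lambda)\ \le\ \alpha\cdot s\cdot f(x,\bar\lambda)\ \le\ \alpha q\cdot f(x,\lambda)+\frac{\varepsilon t}4.$$
Solving for $t$ and using (4), we obtain $f(z,\lambda)\le(1+\varepsilon)\cdot\alpha\cdot f(x,\lambda)$, as required.

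*Maximization.* It suffices to show that $f(z,\lambda)\le(1+\varepsilon)\cdot\alpha\cdot\max_{x\in S}f(x,\lambda)$ for every $z\in X$. This is clear if $t:=f(z,\lambda)$ is zero. Otherwise, take $\bar\lambda$ and $s$ from Lemma 2.1, and let $\bar x\in S$ be the solution computed for $\bar\lambda$. By (3),
$$t\ \le\ s\cdot f(z,\bar\lambda)\ \le\ \alpha\cdot s\cdot f(\bar x,\bar\lambda)\ \le\ \alpha q\cdot f(\bar x,\lambda)+\frac{\varepsilon t}4,$$
and (4) yields $t\le(1+\varepsilon)\cdot\alpha\cdot f(\bar x,\lambda)$. $\square$

As in [5], approximation schemes carry over to the multi-parametric problem.

**Corollary 2.4** *If the non-parametric version has a polynomial-time exact algorithm or an FPTAS, then the multi-parametric problem has an FPTAS. If it has a PTAS, then so does the multi-parametric problem.*

*Proof.* Given $0<\varepsilon<1$, let $m:=\lceil3/\varepsilon\rceil$, and run Algorithm 1 with accuracy $\frac1m$ and $\alpha=1+\frac1m$. The guarantee is $(1+\frac1m)^2\le1+\varepsilon$. By Assumption 1.2(c), $\log\frac{\mathrm{UB}}{\mathrm{LB}}$ is polynomial in the instance size, so $N$ is polynomial in the instance size and $\frac1\varepsilon$. Each power of $q$ in (2) has $\mathcal O(N\log m)$ bits. Hence, $\mathtt{ALG}_\alpha$ is called polynomially often on inputs of polynomial length. $\square$

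## 3 Conclusion

The guarantee of the grid algorithm follows from one two-sided estimate, inequality (3), in which the bound $\mathrm{LB}$ controls the large components of a parameter vector and the bound $\mathrm{UB}$ controls the small ones. The value $t$ occurs only in the analysis, so the algorithm remains non-adaptive. To answer a query $\lambda$, one selects the best solution in $S$.

The analysis also permits the choice $N=N^*$. For fixed $K$, the ratio $\mathrm{ub}/N^*$ tends to $K$ as $c\to0$. In this limit, the smaller grid saves a factor of $K^K$ in the number of calls to $\mathtt{ALG}_\alpha$. It would be interesting to see whether adaptive methods that round to the grid, such as the one in [6], can benefit from this as well.
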